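\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\p{\mathbf{p}}
\newcommand\tp{\widetilde{\mathbf{p}}}
\newcommand\br{\mathbf{r}}
\newcommand\bc{\mathbf{c}}
\newcommand\Rset{\mathcal{R}}
\newcommand\Cset{\mathcal{C}}
\newcommand\Xset{\mathcal{X}}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\RCnorm[1]{\left\|#1\right\|_{(\Rset,\Cset)}}

\title{An elementary proof of the learning guarantee\\ for the local max norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the learning guarantee of Foygel, Srebro and Salakhutdinov for the local max norms, which interpolate between the smoothed weighted trace norm and the max norm. We bound the Rademacher complexity by constructing one pair of row and column weights in a single pass over the signed sample. The analysis uses two identities for matrix inverses, and needs no factorization theorem, Grothendieck inequality or matrix concentration inequality. We also obtain a slightly stronger guarantee, with the term $\log(n)/\sqrt{\gamma}$ reduced to $\log(n)/\gamma$.
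\end{abstract}

\section{Introduction}

Suppose that we see $s$ randomly located entries of a matrix $Y\in\R^{n\times m}$, and predict the others by fitting a matrix of norm at most $\sqrt{k}$. The number of observations needed for this to succeed depends on the choice of norm. Foygel, Srebro and Salakhutdinov \cite{FSS} proposed the family of local max norms, and their main result \cite[Theorem 3]{FSS} concerns norms in this family indexed by a parameter $\gamma\geq1$. It states that, under any sampling distribution, the expected excess error is
\begin{equation}\label{eq:Original}
\mathcal{O}\bigg(\sqrt{\frac{kn}{s}}\bigg)\cdot\left(1+\frac{\log(n)}{\sqrt{\gamma}}\right)\quad\text{for }s\geq n\;,
\end{equation}
with $\sqrt{\log(n)}$ in place of $\log(n)$ if also $s\geq n\log(n)$.

In this paper, we derive both statements directly from the definition of the norm, using one elementary lemma about random signs. The only other ingredient is the textbook reduction from excess error to Rademacher complexity, whose proof is recalled in the Supplementary Materials.

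\paragraph{Notation} We assume $n\geq m$, and write $\Delta_{[n]}$ for the set of probability vectors on $[n]=\{1,\dots,n\}$. Rows and columns share one index set $[n+m]$, in which row $i$ has index $i$ and column $j$ has index $n+j$. Given a distribution $\p$ on $[n]\times[m]$ and an index $v\in[n+m]$, let $\p_v$ be the marginal probability of that row or column. The smoothed marginals are $\tp_v=\frac12\p_v+\frac1{2n}$ for a row and $\tp_v=\frac12\p_v+\frac1{2m}$ for a column. The trace and spectral norms are $\norm{\cdot}_{\mathrm{tr}}$ and $\norm{\cdot}_{\mathrm{sp}}$, the semidefinite order is $\preceq$, and $e_v$ is a standard basis vector. For a nonnegative vector $\br$, we abbreviate $\diag(\br)^{1/2}$ to $\br^{1/2}$.

\subsection{The local max norm}

For sets of weights $\Rset\subseteq\Delta_{[n]}$ and $\Cset\subseteq\Delta_{[m]}$, the local max norm of \cite{FSS} is
\begin{equation}\label{eq:Norm}
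\RCnorm{X}=\sup_{\br\in\Rset,\,\bc\in\Cset}\big\|\br^{1/2}X\bc^{1/2}\big\|_{\mathrm{tr}}\;.
\end{equation}
The guarantee \eqref{eq:Original} applies whenever $\Rset$ and $\Cset$ contain, respectively,
\[
\Rset_\gamma=\left\{\br\in\Delta_{[n]}:\br_i\leq\gamma\,\tp_i\ \forall i\right\}\quad\text{and}\quad
\Cset_\gamma=\left\{\bc\in\Delta_{[m]}:\bc_j\leq\gamma\,\tp_{n+j}\ \forall j\right\}\;.
\]
(These are called $\Rset^\times_{1/2,\gamma}$ and $\Cset^\times_{1/2,\gamma}$ in \cite{FSS}.) These two sets give the smoothed weighted trace norm at $\gamma=1$, and the max norm at $\gamma=\infty$.

The only earlier proof of \eqref{eq:Original} that we know of is the original one. It first establishes a factorized formula for \eqref{eq:Norm} by a strong duality argument. A weighted Grothendieck inequality then compares the unit ball with a convex hull of rank-one matrices. Next, each rank-one matrix is split into a part with small max norm and a part with small smoothed weighted trace norm. Finally, the two parts are handled by the Rademacher bounds of Srebro and Shraibman \cite{SS} and of Foygel et al.\ \cite{FSSS}, which rest in turn on Grothendieck's inequality and on the matrix Bernstein inequality \cite{Tropp}. We use none of these results.

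\subsection{Barrier methods and diagonal weights}

Our lemma belongs to the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in which a matrix is kept positive definite by watching its inverse. Srivastava and Vershynin \cite{SV} adapted this method to random sums. The argument closest to ours is the online sampling analysis of Cohen, Musco and Pachocki \cite[Section 4]{CMP}, which builds on Lee and Sun \cite{LS}. There, a drift is added to each random update so that quadratic forms of the inverse do not increase in expectation, and step (b) below uses the same idea. We add a coordinatewise repair step, together with a potential showing that each coordinate is rarely repaired.

Related log-determinant methods remove logarithmic factors in online matrix prediction \cite{Christiano,MHT}. They assume a uniform bound on diagonal entries, which corresponds to a max norm constraint. Rescaling a sparse random matrix by data-dependent diagonal weights is also a familiar idea: Le, Levina and Vershynin \cite{LLV} obtain weights from Grothendieck's factorization, and Hsieh, Kothari and Mohanty \cite{HKM} use the degree plus a constant. Our weights are of the latter form, with the number of repairs added.

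\section{A diagonal bound and the learning guarantee}

Given locations $S=((i_t,j_t))_{t=1}^s$, possibly with repetitions, and independent uniform signs $\nu_1,\dots,\nu_s$, let
\[
M=\sum_{t=1}^s\nu_t\,e_{i_t}e_{j_t}^\top\in\R^{n\times m}\;,
\]
and let $d_v$ be the number of observations in row or column $v$, so that $\sum_v d_v=2s$. To control the Rademacher complexity we must bound $\langle M,X\rangle$ in terms of $\RCnorm{X}$. Since \eqref{eq:Norm} is a supremum, it is enough to find one good pair of weights $(\br,\bc)$, which may depend on both the locations and the signs. We start with the lemma that supplies them.

\subsection{Diagonal bound}

\begin{lemma}\label{lem:Diagonal}
Fix $S$ and $\eta>0$, and let $\theta=6\eta^2$. There are nonnegative integers $N_1,\dots,N_{n+m}$, depending on the signs, such that $\E_\nu\,2^{N_v}\leq2$ for each $v$ and, for every outcome of the signs,
\begin{equation}\label{eq:Diagonal}
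\eta\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\preceq\diag(D)\;,\quad\text{where }D_v=1+N_v+\theta d_v\;.
\end{equation}
\end{lemma}

\begin{proof}
Start with $H=I_{n+m}$ and all $N_v=0$. For $t=1,\dots,s$, write $a=i_t$ and $b=n+j_t$, let
\[
P=e_ae_a^\top+e_be_b^\top\quad\text{and}\quad F=\eta\left(e_ae_b^\top+e_be_a^\top\right)\;,
\]
and perform two steps:
\begin{itemize}
\item[(a)] \emph{Repair.} For $v=a$ and then for $v=b$: if $(H^{-1})_{vv}>3$, add $1$ to both $H_{vv}$ and $N_v$.
\item[(b)] \emph{Update.} Replace $H$ by $H+\theta P-\nu_tF$.
\end{itemize}
At the end, $H$ is the right side of \eqref{eq:Diagonal} minus the left side. We will check that each step keeps $H$ positive definite, and does not increase the expectation of any of the potentials
\[
\Phi_v=2^{N_v}\left(1+(H^{-1})_{vv}\right)\;.
\]
This proves the lemma, since $\Phi_v$ starts at $2$ and is always at least $2^{N_v}$.

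\emph{Step (a).} A repair at $v$ increases $H$ in the semidefinite order, so no diagonal entry of $H^{-1}$ increases. By the Sherman--Morrison formula, the entry $g=(H^{-1})_{vv}>3$ becomes $g/(1+g)<1$. The second factor of $\Phi_v$ therefore falls from above $4$ to below $2$, which pays for the doubling of the first factor. Hence no potential increases, and after step (a) both $(H^{-1})_{aa}$ and $(H^{-1})_{bb}$ are at most $3$.

\emph{Step (b).} Condition on $\nu_1,\dots,\nu_{t-1}$, which determine the current $H$ and $N$, and let $K=H+\theta P\succeq H$. The matrix $FK^{-1}F$ is positive semidefinite and vanishes outside the block $\{a,b\}\times\{a,b\}$. Its trace is $\eta^2\big((K^{-1})_{aa}+(K^{-1})_{bb}\big)\leq6\eta^2=\theta$, and so $FK^{-1}F\preceq\theta P$. Writing $Z=K^{-1/2}FK^{-1/2}$, we get
\[
K^{1/2}(I-Z^2)K^{1/2}=K-FK^{-1}F\succeq H\succ0\;.
\]
Thus the eigenvalues of $Z$ lie in $(-1,1)$, and both possible updates $K\pm F=K^{1/2}(I\pm Z)K^{1/2}$ are positive definite. Moreover, the identity $\frac12\big(\frac1{1+z}+\frac1{1-z}\big)=\frac1{1-z^2}$ gives
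\[
\E_{\nu_t}\left[(K-\nu_tF)^{-1}\right]=K^{-1/2}(I-Z^2)^{-1}K^{-1/2}\preceq H^{-1}\;.
\]
Since $N$ is unchanged in this step, no potential increases in expectation.
\end{proof}

\subsection{Learning guarantee}

We can now prove the guarantee, in a form that holds for every sample size. Write $L(X)=\sum_{ij}\p_{ij}|Y_{ij}-X_{ij}|$ for the error of $X$.

\begin{theorem}\label{thm:Learning}
Fix $Y\in\R^{n\times m}$, a distribution $\p$ on $[n]\times[m]$, and parameters $k>0$ and $\gamma\in[1,\infty]$. Let $\Rset\supseteq\Rset_\gamma$ and $\Cset\supseteq\Cset_\gamma$, and set $\Xset=\{X:\RCnorm{X}\leq\sqrt k\}$. Draw $s\geq1$ locations $(i_t,j_t)$ independently from $\p$, and let $\widehat X$ minimize $\sum_t|Y_{i_tj_t}-X_{i_tj_t}|$ over $\Xset$. Then
\[
\E\,L(\widehat X)\leq\inf_{X\in\Xset}L(X)+\underbrace{40\sqrt k\cdot\max\big\{\sqrt\Lambda,\Lambda\big\}}_{\text{Excess error}}\;,\quad\text{where }\Lambda=\frac ns\left(5+\frac{\log_2(n)}{\gamma}\right)\;.
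\]
In particular, for $s\geq n$ the excess error is $\mathcal{O}\big(\sqrt{kn/s}\big)\cdot\big(1+\log(n)/\gamma\big)$. If also $s\geq n\log(n)$, it is $\mathcal{O}\big(\sqrt{kn/s}\big)\cdot\big(1+\sqrt{\log(n)/\gamma}\big)$.
\end{theorem}

\begin{proof}
We take $\gamma$ finite, as the case $\gamma=\infty$ follows by letting $\gamma\to\infty$. The usual symmetrization and contraction argument (see \cite{BM,SSBD} or the Supplementary Materials) gives
\begin{equation}\label{eq:Rademacher}
\E\,L(\widehat X)-\inf_{X\in\Xset}L(X)\leq\frac2s\,\E\sup_{X\in\Xset}\langle M,X\rangle\;,
\end{equation}
where the signs are independent of $S$. For each $S$, apply Lemma \ref{lem:Diagonal} with $\theta=\min\{1,\Lambda\}$ and $\eta=\sqrt{\theta/6}$.

\emph{Choosing the weights.} Let $w_v=1+n\p_v$, so that $w_v\leq2n\tp_v$, and define
\[
T=\sum_vD_v+\frac{2n}{\gamma}\cdot\max_v\frac{D_v}{w_v}\;.
\]
The vector $(D_i/T)_{i\in[n]}$ has sum at most $1$, and lies coordinatewise below $(\gamma\tp_i)_{i\in[n]}$, which has sum $\gamma\geq1$. Some point $\br$ on the segment between them has sum exactly $1$. Then $\br\in\Rset_\gamma$ and $0<D_i\leq T\br_i$ for all $i$. In the same way we find $\bc\in\Cset_\gamma$ with $0<D_{n+j}\leq T\bc_j$ for all $j$. By \eqref{eq:Diagonal},
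\[
2\eta\,x^\top My\leq T\Big(\sum_i\br_ix_i^2+\sum_j\bc_jy_j^2\Big)\quad\text{for all }x\in\R^n,\ y\in\R^m\;,
\]
so $\|\br^{-1/2}M\bc^{-1/2}\|_{\mathrm{sp}}\leq T/\eta$. Therefore, for every $X\in\Xset$,
\begin{equation}\label{eq:Pairing}
\langle M,X\rangle\leq\big\|\br^{-1/2}M\bc^{-1/2}\big\|_{\mathrm{sp}}\cdot\big\|\br^{1/2}X\bc^{1/2}\big\|_{\mathrm{tr}}\leq\frac{T\sqrt k}{\eta}\;.
\end{equation}

\emph{Bounding $\E\,T$.} Since $1+N_v\leq2^{N_v}$, we have $\E\sum_vD_v\leq4n+2\theta s$. For the maximum, note that $w_v\geq1$, that $d_v\sim\mathrm{Binomial}(s,\p_v)$, and that $2^x\leq1+x$ on $[0,1]$. Averaging first over the signs and then over $S$,
\[
\E\,2^{D_v/w_v}\leq\E\left[2^{1+N_v}\cdot2^{\theta d_v/w_v}\right]\leq4\,\E\,2^{\theta d_v/w_v}\leq4\left(1+\frac{\theta\p_v}{w_v}\right)^s\leq4e^{\theta s/n}\;.
\]
By Jensen's inequality,
\[
\E\max_v\frac{D_v}{w_v}\leq\log_2\sum_v\E\,2^{D_v/w_v}\leq3+\log_2(n)+\frac{2\theta s}{n}\;.
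\]
Combining the two estimates and using $\gamma\geq1$, we obtain $\E\,T\leq2s\Lambda+6s\theta\leq8s\Lambda$. By \eqref{eq:Rademacher} and \eqref{eq:Pairing}, the excess error is at most
\[
\frac{16\sqrt k\,\Lambda}{\eta}=16\sqrt{6k}\cdot\max\big\{\sqrt\Lambda,\Lambda\big\}\leq40\sqrt k\cdot\max\big\{\sqrt\Lambda,\Lambda\big\}\;.
\]

Finally, if $s\geq n$, then both $\sqrt\Lambda$ and $\Lambda$ are at most $\sqrt{n/s}\cdot(5+\log_2(n)/\gamma)$. If also $s\geq n\log(n)$, then $\Lambda\leq7$, so the maximum is at most $\sqrt{7\Lambda}$. These are the two stated rates.
\end{proof}

Because $\gamma\geq\sqrt\gamma$, Theorem \ref{thm:Learning} contains both parts of \cite[Theorem 3]{FSS}. Its two endpoints also reprove the known guarantees for this loss: the rate $\sqrt{kn/s}$ for the max norm \cite{SS} and, when $s\geq n\log(n)$, the rate $\sqrt{kn\log(n)/s}$ for the smoothed weighted trace norm \cite{FSSS}. Between the endpoints there is a small gain. To get excess error $\mathcal{O}(\sqrt{kn/s})$ for all $s\geq n$, the bound \eqref{eq:Original} asks for $\gamma$ of order $\log^2(n)$, whereas order $\log(n)$ now suffices, allowing a larger class of matrices.

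Why is there no need to decompose $X$? Membership in $\Rset_\gamma$ places two demands on a weight vector, one on its sum and one on each coordinate. The max norm involves only the first, and at $\gamma=1$ the second determines the weights. The original proof meets the two demands with different tools, and so it splits $X$ between them. In Lemma \ref{lem:Diagonal}, the repair counts $N_v$ have bounded means, which controls their sum, and exponential tails, which controls their maximum. The single vector $D$ therefore meets both demands.

\section{Summary}

In this paper, we give an elementary proof of the learning guarantee for the local max norm. A randomly signed sample is dominated by a diagonal matrix built from its row and column counts, plus corrections with exponential tails. Normalizing this diagonal yields admissible weights, and the guarantee follows from the duality of the trace and spectral norms. The same argument covers the max norm, the smoothed weighted trace norm and the norms between them, with explicit constants and a slightly better dependence on $\gamma$.

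\appendix
\section*{Supplementary Materials}

\section{Proof of the Rademacher reduction}

For completeness, we recall the standard proof of \eqref{eq:Rademacher}, following \cite[Chapter 26]{SSBD}. The sets $\Rset$ and $\Cset$ contain the strictly positive smoothed marginals, so \eqref{eq:Norm} is a norm, $\Xset$ is compact, and all suprema below are finite.

\paragraph{Symmetrization} Let $\ell_t(X)=|Y_{i_tj_t}-X_{i_tj_t}|$, and define $\ell'_t$ in the same way from an independent copy of $S$. For any fixed $X\in\Xset$, the choice of $\widehat X$ gives $\E\sum_t\ell_t(\widehat X)\leq\E\sum_t\ell_t(X)=sL(X)$. Hence
\begin{align*}
s\Big(\E\,L(\widehat X)-\inf_{X\in\Xset}L(X)\Big)
&\leq\E\sup_{X\in\Xset}\sum_t\big(L(X)-\ell_t(X)\big)
\leq\E\sup_{X\in\Xset}\sum_t\big(\ell'_t(X)-\ell_t(X)\big)\\
&=\E\sup_{X\in\Xset}\sum_t\nu_t\big(\ell'_t(X)-\ell_t(X)\big)
\leq2\,\E\sup_{X\in\Xset}\sum_t\nu_t\ell_t(X)\;,
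\end{align*}
where the second step is Jensen's inequality, and the equality holds because exchanging $\ell_t$ with $\ell'_t$ preserves the joint distribution.

\paragraph{Contraction} Fix $S$ and all signs except $\nu_t$, and let $h(X)$ be the sum of the terms other than the $t$th. Since $\ell_t(X)-\ell_t(X')\leq|X_{i_tj_t}-X'_{i_tj_t}|$,
\begin{align*}
\E_{\nu_t}\sup_{X\in\Xset}\big\{h(X)+\nu_t\ell_t(X)\big\}
&=\frac12\sup_{X,X'\in\Xset}\big\{h(X)+h(X')+\ell_t(X)-\ell_t(X')\big\}\\
&\leq\frac12\sup_{X,X'\in\Xset}\big\{h(X)+h(X')+|X_{i_tj_t}-X'_{i_tj_t}|\big\}\\
&=\E_{\nu_t}\sup_{X\in\Xset}\big\{h(X)+\nu_tX_{i_tj_t}\big\}\;,
\end{align*}
where in the last step the absolute value can be dropped by the symmetry between $X$ and $X'$. Doing this for $t=1,\dots,s$ in turn replaces $\sum_t\nu_t\ell_t(X)$ by $\sum_t\nu_tX_{i_tj_t}=\langle M,X\rangle$, which proves \eqref{eq:Rademacher}.

\end{document}
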